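\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{{\hat\lambda}}

\title{Efficiency of the Corrected AIC and the Price of an Unknown Variance in Regularization Parameter Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$AIC$, $GCV$ and the corrected $AIC$ ($AIC_c$) are known to be equivalent and efficient selectors of the Lasso tuning parameter when the number of predictors is small relative to the sample size $n$ and the penalty is light. We study selection over the regularization path for an arbitrary design, an arbitrary mean and normal errors of unknown variance, and find that the equivalence breaks down. $AIC_c$ is asymptotically loss efficient whenever the best fit uses $o(n)$ degrees of freedom and its loss is not extremely small. Under the same conditions $AIC$ and $GCV$ can have an unbounded loss ratio, even if large models are excluded. We characterize the criteria that remain efficient. We then show that no selector is efficient in general when the best fit uses a positive fraction of the $n$ degrees of freedom, and we find the exact excess loss that must be paid. It is attained, at every model size and every noise level, by one explicit criterion. For designs of rank $n$ this criterion is $GCV$ multiplied by $1+(df/n)^2$, and it agrees with $AIC_c$ to second order.
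\end{abstract}

\section{Introduction}

The Lasso (Tibshirani, 1996) estimates the mean of a response $y\in\mathbb R^n$ from an $n\times d$ matrix of predictors $X$ by minimizing
\begin{equation}\label{lasso}
\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .
\end{equation}
Its accuracy depends on the choice of $\lambda$. When no candidate model is believed to be true, the natural goal is \emph{efficiency}: the selected fit should asymptotically have the same loss as the best fit on the path (Shibata, 1981; Li, 1987). In this setting the error variance $\sigma^2$ generally cannot be estimated consistently. One therefore uses criteria that do not involve it, such as $FPE$ (Akaike, 1970), $AIC$ (Akaike, 1973), $GCV$ (Craven and Wahba, 1979) and $AIC_c$ (Hurvich and Tsai, 1989).

Building on Zhang, Li and Tsai (2010), Flynn, Hurvich and Simonoff (2013) (hereafter FHS) proved that $AIC$, $GCV$ and $AIC_c$ are efficient for penalized regression. They assume that $d/n\to0$ and that every penalized fit is negligibly far from the least squares fit on its own support. Under these assumptions the three criteria are equivalent. In their simulations, however, with $d$ close to $n$, $AIC_c$ performed well while $AIC$, and sometimes $GCV$, overfitted badly. They recommended $AIC_c$, and left open what happens when $d/n$ does not tend to zero, in particular when $d\gg n$.

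Other work covers parts of this question. The number of non-zero coefficients is unbiased for the degrees of freedom at a fixed $\lambda$ (Zou, Hastie and Tibshirani, 2007; Tibshirani and Taylor, 2012). With $\sigma^2$ known, the resulting risk estimate of Stein (1981) has been controlled for orthogonal designs (Donoho and Johnstone, 1995), for Gaussian random designs with $d$ proportional to $n$ (Miolane and Montanari, 2021), and over finite families of estimators (Bellec and Zhang, 2021). With $\sigma^2$ unknown and a general design, the closest results are those of Baraud, Giraud and Huet (2009, 2014). Applied to the Lasso path, they bound the selected loss by a constant multiple of the best value of loss plus $\sigma^2df\log(d)/n$, over fits with $df\le n/(3\log d)$ (Giraud, Huet and Verzelen, 2012, Proposition 4.1). Such a bound does not give efficiency. Verzelen (2012) showed that not knowing $\sigma^2$ changes the minimax rates in very high dimensions, and Homrighausen and McDonald (2016) documented the tendency of information criteria to select saturated fits.

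We answer the question of FHS for the Lasso with normal errors and no assumption on the design or the mean. First, we prove an oracle inequality which shows that $AIC_c$ is efficient whenever the best fit has $df=o(n)$ and its loss is not extremely small. Second, we characterize the criteria with this property. $AIC$, $FPE$ and $GCV$ do not have it, and they can be inconsistent where $AIC_c$ is efficient. Third, when $df$ is proportional to $n$, we determine exactly how close a selector with this property can come to a given fit, and we give a criterion that attains the bound.

The reason that the criteria separate is simple to describe. Write $x=df/n$, and let $L$ be the loss of a fit and $\hat\sigma^2$ its mean squared residual. Each criterion is equivalent to $\hat\sigma^2(1+2x+cx^2+\cdots)$ for some $c$. Since $\hat\sigma^2\approx(1-2x)\sigma^2+L$, the criterion is approximately
\[
\sigma^2+L+(c-4)\sigma^2x^2 .
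\]
For least squares fits $L$ is at least of order $\sigma^2x$, so $c$ does not matter. This is the classical equivalence of selectors (Shibata, 1981; H\"ardle, Hall and Marron, 1988). For the Lasso with $d\gg n$, the loss can be as small as $\sigma^2x^2$, and then only $c=4$ will do. $AIC$ and $FPE$ have $c=2$, $GCV$ has $c=3$, and $AIC_c$ has $c=4$. A forerunner of this observation is in Li (1986), who found that $GCV$ needs an eigenvalue condition in ridge regression to make the term in $x^2$ negligible.

Section 2 gives the efficiency results, and Section 3 determines the price of an unknown variance. Section 4 contains concluding remarks. The upper bounds are proved in Appendix A and the converse results in Appendix B.

\section{Gaussian Model}

We observe
\[
y=\mu+\eps,\qquad \eps\sim N(0,\sigma^2I_n),
\]
where $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown. The matrix $X$ is deterministic and non-zero. Put
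\[
p=\max(n,d),\qquad \gamma_n=\frac{\operatorname{rank}(X)}{n},\qquad
\omega_n=\min\left\{\frac{\log^3p}{n},\ \sqrt{\frac{\log p}{n}}\right\}.
\]
We assume that $n\ge8$ and $\log p\le n$. Asymptotic statements refer to sequences of problems $(X,\mu,\sigma)$ indexed by $n$ with $\log p=o(n)$. The letter $C$ denotes an absolute constant, unless stated otherwise, whose value may change from line to line.

For $\lambda\ge0$ the fitted vector $\hat\mu_\lambda=X\hat\beta_\lambda$ from (\ref{lasso}) is unique. Let $df_\lambda$ be the number of non-zero coefficients of $\hat\beta_\lambda$, taking a sparsest solution if there are several. Define
\[
x_\lambda=\frac{df_\lambda}{n},\qquad
\hat\sigma^2_\lambda=\frac{\|y-\hat\mu_\lambda\|^2}{n},\qquad
L_\lambda=\frac{\|\hat\mu_\lambda-\mu\|^2}{n}.
\]
A sparsest solution has linearly independent active columns, so $x_\lambda\le\gamma_n$. Let $\lambda^*$ be the smallest minimizer of $L_\lambda$ over $[0,\infty)$, and write $L^*=L_{\lambda^*}$ and $x^*=x_{\lambda^*}$. A \emph{selector} $\hl$ is any measurable, possibly randomized, function of $(X,y)$. It is \emph{asymptotically loss efficient} if $L_\hl/L^*\to_p1$.

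\subsection{Model Selection Procedures}

We consider criteria of the form
\[
\Gamma_\lambda=\hat\sigma^2_\lambda\,G(x_\lambda),
\]
where $G$ is non-decreasing and $G(0)=1$. The criterion is minimized over the \emph{candidates}, which are the $\lambda\ge0$ with $df_\lambda\le K$ for a given $K\ge0$. The minimum is attained because $df_\lambda$ is lower semicontinuous in $\lambda$. Up to monotone transformations, $AIC$, $FPE$, $GCV$ and the criterion $T$ of Rice (1984) correspond respectively to
\[
G(x)=e^{2x},\qquad \frac{1+x}{1-x},\qquad \frac1{(1-x)^2},\qquad \frac1{1-2x}.
\]
Hurvich, Simonoff and Tsai (1998) compared such functions for linear smoothers. The corrected $AIC$ is
\[
AIC_{c}=\log\hat\sigma^2_\lambda+2\,\frac{df_\lambda+1}{n-df_\lambda-2}.
\]
After subtracting $2/(n-2)$, it corresponds to
\begin{equation}\label{Gc}
G^c(k/n)=\exp\left\{\frac{2k(n-1)}{(n-2)(n-k-2)}\right\},\qquad 0\le k\le n-3 .
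\end{equation}
Finally, we introduce the criterion
\begin{equation}\label{Gstar}
\Gamma^*_\lambda=\hat\sigma^2_\lambda\,G_{\gamma_n}(x_\lambda),\qquad
G_\gamma(x)=\frac{1+x^2/\gamma}{1-2x+x^2/\gamma}.
\end{equation}
It is always used with $K=\rho n$ for a fixed $\rho\in(0,1)$, which is no restriction when $\gamma_n\le\rho$. The function $G_\gamma(x)$ increases with $x\in[0,\gamma]$ and with $\gamma$, and $G_1(x)=(1+x^2)/(1-x)^2$.

\subsection{Efficiency Results}

The first lemma describes the relation between residuals, loss and model size along the whole path.

\begin{lemma}\label{path}
Let $\delta\in(0,1]$, $U=\|\eps\|^2/n-\sigma^2$ and $e_\lambda=\delta L_\lambda+C\delta^{-2}\sigma^2\omega_n$. With probability at least $1-C/p$, for all $\lambda\ge0$,
\begin{gather}
|\hat\sigma^2_\lambda-U-(1-2x_\lambda)\sigma^2-L_\lambda|\le e_\lambda,\label{P1}\\
L_\lambda\ge\sigma^2x_\lambda^2/\gamma_n-e_\lambda,\label{P2}\\
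|U|\,x_\lambda\le e_\lambda.\label{P3}
\end{gather}
\end{lemma}

By (\ref{P1}), the quantity that $\Gamma_\lambda-\sigma^2$ estimates is $\Psi_G(x_\lambda,L_\lambda)$, where
\[
\Psi_G(x,L)=G(x)\{L+(1-2x)\sigma^2\}-\sigma^2 .
\]

\begin{thm}\label{oracle}
Let $\hl$ minimize $\Gamma_\lambda$ over the candidates, in either of the following cases.
\begin{itemize}
\item[(a)] $G_{\gamma_n}(x)\le G(x)\le1+Bx$ for $0\le x\le\min(\gamma_n,K/n)$.
\item[(b)] The criterion is $AIC_c$, and either $K\le n-232\log p$, or $d\le n$ and $K\le n-3$.
\end{itemize}
Let $\delta\in(0,1)$. With probability at least $1-C/p$, for every candidate $\lambda$,
\begin{equation}\label{O1}
(1-\delta)L_\hl\le\Psi_G(x_\lambda,L_\lambda)+G(x_\lambda)\{\delta L_\lambda+C\delta^{-2}\sigma^2\omega_n\}.
\end{equation}
For $AIC_c$ and for $\Gamma^*$ we also have, with probability at least $1-C/p$, for every candidate $\lambda$,
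\begin{equation}\label{O2}
L_\hl\le G(x_\lambda)\{(1+\delta)L_\lambda+C\delta^{-2}\sigma^2\omega_n\}.
\end{equation}
The constant $C$ depends only on $B$ in case (a), only on $\rho$ for $\Gamma^*$, and is absolute in case (b).
\end{thm}

Thus, when $d\le n$, $AIC_c$ can be minimized wherever it is defined. When $d>n$ it is enough to leave out the last $O(\log p)$ degrees of freedom.

For efficiency we use two assumptions.
\begin{itemize}
\item[(A1)] $L^*/(\sigma^2\omega_n)\to_p\infty$.
\item[(A2)] $x^*\to_p0$.
\end{itemize}
Assumption (A1) is the counterpart of the classical condition that $n$ times the minimal risk diverges. It holds if $nL^*/\sigma^2$ grows faster than $\log^3p$. Assumption (A2) holds if $d/n\to0$, as in FHS. By (\ref{P2}) it also holds, for any $d$, as soon as the best Lasso fit is consistent, that is, $L^*/\sigma^2\to_p0$. We call a selector \emph{universally efficient} if it is asymptotically loss efficient along every sequence of problems that satisfies (A1) and (A2).

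\begin{cor}\label{eff}
$AIC_c$, with $K$ as in Theorem \ref{oracle}(b) and $\liminf K/n>0$, is universally efficient. So is $\Gamma^*$.
\end{cor}

This follows by taking $\lambda=\lambda^*$ in (\ref{O2}), since $G(x^*)\to_p1$ and $\delta$ is arbitrary. The next theorem identifies the criteria that share this property.

\begin{thm}\label{class}
Fix $\rho\in(0,1)$ and $K=\rho n$. Let $G$ be a fixed continuous non-decreasing function on $[0,\rho]$ that is twice differentiable at $0$, with $G(0)=1$. Minimizing $\Gamma_\lambda$ is universally efficient if and only if
\begin{gather}
G(x)\ge\frac{1+x^2}{(1-x)^2}\quad\text{for all }x\in[0,\rho],\tag{C1}\\
G(x)=1+2x+4x^2+o(x^2)\quad\text{as }x\to0.\tag{C2}
\end{gather}
\end{thm}

Both conditions hold for $e^{2x/(1-x)}$, which is the limit of $G^c$, and for Rice's $T$ with $\rho<1/2$. They fail for $AIC$, $FPE$ and $GCV$. For these three the failure can be severe, even when $d$ is only slightly larger than $n$ in order and large models are excluded.

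\begin{thm}\label{fail}
Let $\rho\in(0,1)$ and $\kappa_n\to\infty$. There is a sequence of problems with $\sigma=1$ and $d\le\kappa_nn$ for large $n$, satisfying (A1), (A2) and $L^*\to_p0$, along which $AIC$, $FPE$ and $GCV$ with $K=\rho n$ all give
\[
L_\hl\ge\rho^2-o_p(1).
\]
\end{thm}

\textit{Remark 1.} The theorems of FHS need only moment conditions on the errors. For arbitrary designs such conditions do not suffice. Take $X=I_n$, $\mu=0$, and errors equal to $0$ with probability $1/2$ and to $\pm\sqrt2$ with probability $1/4$ each. At $\lambda=0$ the residuals vanish while $df_\lambda\approx n/2$. So $AIC_c$ selects a fit with loss near $1$, although $L^*=0$.

\section{Fits with Proportionally Many Degrees of Freedom}

We now drop (A2). If $\sigma^2$ were known, (\ref{P1}) would make $\hat\sigma^2_\lambda+2\sigma^2x_\lambda$ an efficient criterion under (A1) alone. Any unavoidable excess loss is therefore due to the unknown variance.

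For the criterion $\Gamma^*$, direct calculation gives
\begin{equation}\label{price}
\Psi_{G_\gamma}(x,L)=L+\frac{2x}{1-2x+x^2/\gamma}\left(L-\frac{\sigma^2x^2}{\gamma}\right).
\end{equation}
By Theorem \ref{oracle}, if some candidate has size $xn$ and loss $L$, then the fit selected by $\Gamma^*$ has loss at most (\ref{price}), up to negligible terms. By (\ref{P2}), only values $L\ge\sigma^2x^2/\gamma$ occur in the limit. The following theorem shows that the second term of (\ref{price}) cannot be reduced at any such pair $(x,L)$. It applies to all universally efficient selectors, whether or not they come from an information criterion.

\begin{thm}\label{lower}
Let $0<x\le\gamma\le1$, $x<1$ and $\ell>x^2/\gamma$, and let $\hl$ be a universally efficient selector. There are a sequence of problems, with $\sigma$ fixed, $\gamma_n\to\gamma$ and $d\le n^2$, and deterministic values $\lambda_n$ such that
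\[
x_{\lambda_n}\to_px,\qquad L_{\lambda_n}\to_p\sigma^2\ell,\qquad
L_\hl\to_p\Psi_{G_\gamma}(x,\sigma^2\ell).
\]
If $\ell\le x$ or $x=\gamma$, then also $L^*\to_p\sigma^2\ell$ and $x^*\to_px$. If $x=\gamma$, the designs can be taken with orthogonal columns and $d/n\to\gamma$.
\end{thm}

Taking $\gamma=1$ and $\ell=x$ shows that (A2) is sharp. For no $c>0$ is there a selector that is efficient whenever (A1) holds and $x^*\le c+o_p(1)$. The case in which $d$ is proportional to $n$ has the following answer.

\begin{cor}\label{prop}
Suppose that $\gamma_n\to\gamma\in(0,1)$ and that (A1) holds. Minimizing $\Gamma^*_\lambda$ over the whole path gives
\[
\frac{L_\hl}{L^*}\le\frac{1+\gamma}{1-\gamma}+o_p(1).
\]
No universally efficient selector satisfies this bound with a smaller constant for all such sequences, even if attention is restricted to those with $d/n\to\gamma$.
\end{cor}

The first statement is (\ref{O2}) with $\rho>\gamma$, since $G_\gamma(x)\le G_\gamma(\gamma)=(1+\gamma)/(1-\gamma)$. The second is Theorem \ref{lower} with $x=\gamma$ and $\ell$ large.

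\textit{Remark 2.} At the full least squares fit $\Gamma^*$ equals $FPE$, and for $\gamma_n=1$ it equals $(1+x_\lambda^2)\,GCV$. The latter form resembles the robust $GCV$ for linear smoothers (Lukas, 2006). There the multiplier involves a tuning constant and the trace of the squared smoother matrix.

\section{Concluding Remarks}

FHS preferred $AIC_c$ on the strength of simulations. For the Lasso in high dimensions that preference also has a first-order asymptotic justification: $AIC_c$ is universally efficient, and $AIC$ and $GCV$ are not. When the best fit is large, efficiency is out of reach for every selector, and $\Gamma^*$ gives the best guarantee that is compatible with universal efficiency.

The results have limits. They concern the loss at the observed design points; prediction at new random points is a different target. The converse results are worst-case statements, proved with constructed designs whose columns have unequal norms, and they do not say how often $GCV$ fails in practice. The constants in Theorem \ref{oracle} are large, and we do not claim that $\omega_n$ is the smallest possible remainder. Non-convex penalties and generalized linear models with a dispersion parameter are not treated here.

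\appendix
\section{Proofs of the Upper Bounds}

By scaling we take $\sigma=1$. Write
\[
f_\lambda=\hat\mu_\lambda,\quad r_\lambda=y-f_\lambda,\quad h_\lambda=f_\lambda-\mu,\quad
k_\lambda=df_\lambda,\quad Q_\lambda=\|r_\lambda\|^2,\quad H_\lambda=\|h_\lambda\|^2 .
\]
We often drop the subscript, and a prime denotes the value at $\lambda'$. Let $P$ and $P_S$ be the projections onto the column spaces of $X$ and $X_S$, and let $P_V$ be the projection onto a subspace $V$.

We use the standard facts that $f_\lambda$ is continuous on $[0,\infty)$, equals $Py$ at $\lambda=0$ and vanishes for large $\lambda$. For $\lambda<\lambda'$ the optimality conditions give $r^T(f-f')\ge\lambda(\|\hat\beta_\lambda\|_1-\|\hat\beta_{\lambda'}\|_1)\ge0$. Expanding $Q'=\|r+f-f'\|^2$ then gives
\begin{equation}\label{mono}
\|f-f'\|^2\le Q'-Q .
\end{equation}
So $Q_\lambda$ increases continuously through an interval of length $\|Py\|^2$.

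A \emph{cell} is a pair $c=(S,s)$, where $X_S$ has independent columns and $s\in\{\pm1\}^S$. The empty set is allowed. We say that $(\lambda,y)$ lies in $c$ if (\ref{lasso}) has a solution with support $S$ and signs $s$. By the optimality conditions, this happens exactly when $y=f+r$ with
\begin{equation}\label{cell}
f=\sum_{j\in S}t_js_jX_j\ \text{ for some }t_j>0,\qquad X_S^Tr=\lambda s,\qquad\|X^Tr\|_\infty\le\lambda .
\end{equation}
In that case
\begin{equation}\label{resid}
r_\lambda=(I-P_S)y+\lambda v_c,\qquad v_c=X_S(X_S^TX_S)^{-1}s .
\end{equation}
List the cells in a fixed order of non-decreasing $|S|$. The first cell containing $(\lambda,y)$ has $|S|=k_\lambda$.

The path can visit exponentially many cells (Mairal and Yu, 2012), so a union bound over its pieces is not available. We show instead that every fit is close to a well-behaved fit, and that close fits have nearly equal sizes. The first step rescales each cell separately, a device familiar from Steiner formulas (see McCoy and Tropp, 2014).

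\begin{lemma}\label{cov}
Let $a,b>0$ and $T\ge1$. Let $\phi$ be the density of $y$, let $q$ be any probability density on $\mathbb R^n$, and put
\[
R_\lambda=a^{n-k_\lambda}\,b^{k_\lambda}\,q(ar_\lambda+bf_\lambda)/\phi(y).
\]
With probability at least $1-1/T$, for every $\lambda\ge0$ and every $0<\eta\le\min(1,\|Py\|)$ there is a $\lambda'>0$ with
\[
\|f_{\lambda'}-f_\lambda\|\le\eta\quad\text{and}\quad R_{\lambda'}\le T\eta^{-2}(2+Q_\lambda)^2 .
\]
\end{lemma}

\begin{proof}
For fixed $y$, the values of $\lambda$ in a given cell form an interval. By (\ref{resid}), $dQ_\lambda=2\lambda\|v_c\|^2d\lambda$ on it.

Consider the map $(\lambda,y)\mapsto(\tilde\lambda,\tilde y)=(a\lambda,\,ar_\lambda+bf_\lambda)$. By (\ref{cell}), the fit at $(\tilde\lambda,\tilde y)$ is $bf_\lambda$ and the residual is $ar_\lambda$. So the map is a bijection of $(0,\infty)\times\mathbb R^n$, whose inverse is the same map with $1/a$ and $1/b$. It preserves membership in every cell, and hence preserves the first cell. By (\ref{resid}), within a cell and for fixed $\lambda$, $\tilde y$ is affine in $y$ with linear part $a(I-P_S)+bP_S$. The determinant of this matrix is $a^{n-|S|}b^{|S|}$.

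Let $\tilde Q=a^2Q$ be the residual sum of squares at $(\tilde\lambda,\tilde y)$. Changing variables separately for each possible first cell gives
\[
E\int\frac{R_\lambda\,dQ_\lambda}{(1+Q_\lambda)^2}
=\int q(\tilde y)\int\frac{a^{-2}\,d\tilde Q_{\tilde\lambda}}{(1+a^{-2}\tilde Q_{\tilde\lambda})^2}\,d\tilde y\le1 .
\]
By Markov's inequality, the integral under the expectation is at most $T$ with probability at least $1-1/T$. Given $\lambda$ and $\eta$, choose an interval of length $\eta^2$ in the range of $Q$ that contains $Q_\lambda$. If $R_{\lambda'}$ exceeded the stated bound whenever $Q_{\lambda'}$ is in this interval, the integral would exceed $T$. So the bound holds at some such $\lambda'$, and (\ref{mono}) gives $\|f'-f\|\le\eta$.
\end{proof}

The standard normal density is less than $1/2$, so every fixed subspace $V$ satisfies
\begin{equation}\label{ball}
\Pr(\|P_Vy\|\le u)\le u^{\dim V},\qquad u>0 .
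\end{equation}

\begin{lemma}\label{size}
With probability at least $1-1/p$, whenever $\|f_\lambda-f_{\lambda'}\|\le\eta$ with $0<\eta<1$,
\[
|k_\lambda-k_{\lambda'}|\le1+\frac{3\max(k_\lambda,k_{\lambda'})\log p}{\log(1/\eta)} .
\]
\end{lemma}

\begin{proof}
Take a cell $c'=(S',s')$ with $|S'|=j\ge2$ and a set $S$ with $|S|\le j-2$. Fix a subspace $V$ of the column space of $X_{S'}$, of dimension $j-|S|-1$, that is orthogonal to $v_{c'}$ and to the columns of $X_S$. For each $j$ there are at most $4p^{2j-2}$ pairs $(c',S)$. By (\ref{ball}), outside an event of probability $\sum_{j\ge2}4p^{-j-2}\le1/p$, all pairs satisfy $\|P_Vy\|^{\dim V}\ge p^{-3j}$.

Now suppose that $k'\ge k+2$, and use the first cells at $\lambda'$ and $\lambda$. We have $P_Vf=0$, and $P_Vr'=0$ by (\ref{resid}). Hence $P_Vy=P_V(f'-f)$, and $\eta^{k'-k-1}\ge p^{-3k'}$. This is the claim.
\end{proof}

Let $W$ be the span of $\mu$ and the columns of $X$, and let $W_S$ be the span of $\mu$ and the columns of $X_S$. By (\ref{ball}), chi-squared tail bounds and a union bound over $S$, the following hold with probability at least $1-C/p$:
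\begin{equation}\label{basic}
\begin{gathered}
\|Py\|\ge1/p,\qquad\|\eps\|\le3\sqrt n,\qquad|U|\le C\sqrt{(\log p)/n},\\
\|P_W\eps\|\le\sqrt{n\gamma_n}+C\sqrt{\log p},\qquad
\|P_{W_S}\eps\|^2\le C(|S|+1)\log p\ \text{ for all }S .
\end{gathered}
\end{equation}
For the rest of this appendix we work on this event and on that of Lemma \ref{size}.

\begin{proof}[Proof of Lemma \ref{path}]
Fix $\theta\in(0,1/2]$ and put $\eta=p^{-3/\theta}$. For each of $t=\pm\theta$, apply Lemma \ref{cov} with $a=1$, $b=1-t$, $T=p$, and $q$ the density of $N((1-t)\mu,I)$. Since $r+(1-t)f-(1-t)\mu=\eps-th$, and $\log(1-t)\ge-t-t^2$,
\[
\log R=t\,\eps^Th-t^2H/2+k\log(1-t)\ge t(\eps^Th-k)-\theta^2(H+k).
\]
So for every $\lambda$ there is a $\lambda'$ with $\|f'-f\|\le\eta$ and
\[
t(\eps^Th'-k')\le\theta^2(H'+k')+(1+6/\theta)\log p+2\log(2+Q).
\]
Here $2+Q\le20p(1+H)$ and $\log(1+H)\le\theta^2H+2/\theta$. Lemma \ref{size} gives $|k-k'|\le1+\theta\max(k,k')$, so $k'\le2k+2$ and $|k-k'|\le2+2\theta k$. Also $H'\le2H+2$ and $|\eps^T(h-h')|\le1$. Dividing by $\theta$ and using both signs of $t$, we obtain, for all $\lambda$,
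\begin{equation}\label{stein1}
|\eps^Th-k|\le C_1\theta(H+k)+C_1\theta^{-2}\log p
\end{equation}
with $C_1$ absolute. If $C_1\theta\le1/2$, this implies
\begin{equation}\label{kbound}
k\le2|\eps^Th|+H+2C_1\theta^{-2}\log p .
\end{equation}

There are two ways to eliminate $k$ from the right side of (\ref{stein1}). In both, $c$ is a small absolute constant.

First, $h\in W_S$ for a set $S$ of size $k$, so (\ref{basic}) gives $|\eps^Th|\le(k+1)/4+CH\log p$. By (\ref{kbound}), $k\le C(H+\theta^{-2})\log p$. With $\theta=c\delta/\log p$, the right side of (\ref{stein1}) is at most $\delta H+C\delta^{-2}\log^3p$.

Second, $|\eps^Th|\le3\sqrt{nH}$, so by (\ref{kbound}) the right side of (\ref{stein1}) is at most $C\theta(\sqrt{nH}+H)+C\theta^{-2}\log p$. With $\theta=c\delta\{(\log p)/n\}^{1/4}$, this is at most $\delta H+C\delta^{-2}\sqrt{n\log p}$.

Taking the better of the two choices,
\begin{equation}\label{stein2}
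|\eps^Th_\lambda/n-x_\lambda|\le\delta L_\lambda+C\delta^{-2}\omega_n\quad\text{for all }\lambda\ge0 .
\end{equation}
Since $\hat\sigma^2_\lambda=U+1-2\eps^Th_\lambda/n+L_\lambda$, this gives (\ref{P1}) with $2e_\lambda$ in place of $e_\lambda$.

Next, $h\in W$ and $(\log p)/n\le\omega_n$, so (\ref{basic}) and (\ref{stein2}) give
\[
x\le\sqrt{\gamma_nL}+C\sqrt{L(\log p)/n}+e\le\sqrt{\gamma_nL}+Ce .
\]
Therefore $\gamma_nL\ge(x-Ce)_+^2\ge x^2-2Cxe$. Since $x\le\gamma_n$, we get $L\ge x^2/\gamma_n-2Ce$. Finally,
\[
|U|x\le C\sqrt{(\log p)/n}\,(\sqrt L+Ce)\le Ce .
\]
Replacing $\delta$ by $\delta/C$ yields (\ref{P1})--(\ref{P3}).
\end{proof}

Near interpolation the error in Lemma \ref{path} is large compared with $\hat\sigma^2_\lambda$. The next lemma shows that $AIC_c$ is not drawn to such fits.

\begin{lemma}\label{overfit}
In case (b) of Theorem \ref{oracle}, with probability at least $1-C/p$, every candidate with $x_\lambda\ge0.99$ has $\hat\sigma^2_\lambda G^c(x_\lambda)\ge100$.
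\end{lemma}

\begin{proof}
We may assume that $p$ exceeds any fixed constant. Put $m=n-k_\lambda\le n/100$. By (\ref{Gc}), $G^c(x_\lambda)\ge e^{2n/m-2}$.

For every integer $j\ge1$ apply Lemma \ref{cov} with $a=e^j$, $b=1$, $q=\phi$ and $T=pj(j+1)$. The exceptional probabilities sum to $1/p$, and
\[
\log R_\lambda=mj-(e^j-1)\eps^Tr-(e^j-1)^2\|r\|^2/2 .
\]
Suppose that $m\ge232\log p$. Set
\[
j=\lfloor33+n/(2m)\rfloor,\qquad u=me^{-j}/\sqrt n,\qquad\eta=p^{-12n/m}.
\]
Then $\eta\le\min(u,1/p)$. We claim that $\|r\|>u$. If not, take the $\lambda'$ provided by Lemma \ref{cov}. It has $\|r'\|\le2u$, and $m'\ge m-1-m/4\ge m/2$ by Lemma \ref{size}. Using $\|\eps\|\le3\sqrt n$, $Q\le n$ and $\log\{j(j+1)\}\le j$, we get
\[
mj/2-8m\le\log R_{\lambda'}\le j+29(n/m)\log p .
\]
As $j\le mj/4$, it follows that $j\le32+116\,n(\log p)/m^2\le32+n/(2m)$. This contradicts the definition of $j$ and proves the claim. Hence, since $n/m\ge100$,
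\[
\hat\sigma^2_\lambda G^c(x_\lambda)\ge(m/n)^2e^{n/m-68}\ge100 .
\]

It remains to treat $d\le n$ and $3\le m<232\log n$. There are at most $n^m$ supports of size $n-m$. By (\ref{resid}), (\ref{ball}) and a union bound, with probability at least $1-1/n$ all these fits have $\|r\|\ge\|(I-P_S)y\|\ge n^{-2}$. Then $\hat\sigma^2_\lambda G^c(x_\lambda)\ge n^{-5}\exp\{n/(116\log n)-2\}$, which exceeds $100$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
By (\ref{Gc}), $\log G^c(x)\ge2x/(1-x)$. Moreover,
\[
\frac{2x}{1-x}+2\log(1-x)=2\sum_{j\ge2}\Big(1-\frac1j\Big)x^j\ge x^2\ge\log(1+x^2).
\]
So $G^c\ge G_1\ge G_{\gamma_n}$. Also $G^c(x)\le1+Bx$ for $x\le0.99$, with $B$ absolute. From here on constants may depend on $B$.

In both cases $G(x)-1\le CxG(x)$ for all candidates. Thus (\ref{P1}) and (\ref{P3}) give
\begin{equation}\label{approx}
|\Gamma_\lambda-\|\eps\|^2/n-\Psi_G(x_\lambda,L_\lambda)|\le CG(x_\lambda)e_\lambda .
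\end{equation}
We have the identity
\[
\Psi_G(x,L)=L+\{G(x)-1\}\Big(L-\frac{x^2}{\gamma_n}\Big)+\{G(x)-G_{\gamma_n}(x)\}\Big(1-2x+\frac{x^2}{\gamma_n}\Big),
\]
whose last term is non-negative. By (\ref{P2}) and (\ref{approx}), every candidate with $G(x_\lambda)\le1+B$ satisfies
\begin{equation}\label{cert}
\Gamma_\lambda-\|\eps\|^2/n\ge L_\lambda-Ce_\lambda .
\end{equation}
This covers case (a), and case (b) when $x_\lambda\le0.99$. In case (b) with $x_\lambda>0.99$ we have $G^c(x_\lambda)\ge4$, so Lemma \ref{overfit} gives $\Gamma_\lambda\ge2\hat\sigma_\lambda^2+50$. On the other hand $L_\lambda+\|\eps\|^2/n\le2\hat\sigma^2_\lambda+3\|\eps\|^2/n\le2\hat\sigma^2_\lambda+27$. So (\ref{cert}) holds for all candidates.

Combine (\ref{cert}) at $\hl$, the inequality $\Gamma_\hl\le\Gamma_\lambda$, and (\ref{approx}) at $\lambda$. After replacing $\delta$ by $\delta/C$, this is (\ref{O1}).

For (\ref{O2}), note that $\Gamma^*$ falls under case (a) with $B=2/(1-\rho)^2$, and that $(1-2x)G_\gamma(x)\le1$. For $AIC_c$ and $x<1/2$, comparing power series gives
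\[
\log G^c(x)\le\frac{2x}{1-x}+\frac Cn\le-\log(1-2x)+\frac Cn .
\]
So both criteria satisfy $(1-2x)G(x)\le1+C/n$ for all candidates, and hence $\Psi_G(x,L)\le G(x)L+C/n$. Substituting in (\ref{O1}) and rescaling $\delta$ gives (\ref{O2}).
\end{proof}

\section{Proofs of the Converse Results}

The converse results all use one family of designs. Its path contains a small biased fit and a larger unbiased fit that attains the bound (\ref{P2}), with no useful compromise between them.

We say that a statement holds \emph{on bounded fits} if, for each fixed $T$, it holds uniformly over $\{\lambda:L_\lambda\le T\}$. Since $|L_\lambda^{1/2}-\hat\sigma_\lambda|\le\|\eps\|/\sqrt n$, it is equivalent to bound $\hat\sigma^2_\lambda$. For fixed $\sigma$ and $\gamma_n\to\gamma>0$, Lemma \ref{path} gives, on bounded fits,
\begin{equation}\label{lim}
\begin{gathered}
\hat\sigma^2_\lambda=(1-2x_\lambda)\sigma^2+L_\lambda+o_p(1),\qquad
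\sigma^2x_\lambda=\eps^Th_\lambda/n+o_p(1),\\
L_\lambda\ge\sigma^2x_\lambda^2/\gamma-o_p(1).
\end{gathered}
\end{equation}

\begin{lemma}\label{design}
Let $0<x_0\le\gamma\le1$, $x_0<1$, $a\in(0,1)$ and $\kappa_n\to\infty$. There is a sequence of problems with $\sigma=1$, $\gamma_n\to\gamma$ and $d\le\min(\kappa_nn,n^2)$ for large $n$, and there are deterministic $\lambda_A$ and $\lambda_B$, with the following properties.
\begin{itemize}
\item[(i)] $(x_{\lambda_A},L_{\lambda_A})\to_p(0,a)$ and $(x_{\lambda_B},L_{\lambda_B})\to_p(x_0,x_0^2/\gamma)$.
\item[(ii)] On bounded fits, every $\lambda$ satisfies $x_\lambda\ge x_0-o_p(1)$ or $L_\lambda\ge a+x_\lambda^2/\gamma-o_p(1)$.
\item[(iii)] If $a<x_0^2/\gamma$, then $L^*\to_pa$, and every random $\lambda$ with $L_\lambda\to_pa$ has $x_\lambda\to_p0$. In particular (A1) and (A2) hold.
\end{itemize}
If $x_0=\gamma$, the columns are orthogonal and $d/n\to\gamma$.
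\end{lemma}

\begin{proof}
Part (iii) follows from (i), (ii) and the last relation in (\ref{lim}).

Let $u_1,\dots,u_n$ be the coordinate vectors and $M=n^{1/4}$. We use coordinates $1$ and $2$ and a further $N$ \emph{noise coordinates}, where $N/n\to\gamma$. The columns of $X$ vanish elsewhere. The mean vanishes outside coordinates $1$ and $2$, and $\mu_2=\sqrt{an}$. Let $\xi\in\mathbb R^N$ be the restriction of $y$ to the noise coordinates.

One column of $X$ is $\sqrt{M/n}\,u_2$, and all the others vanish in coordinate $2$. So $y_2$ is soft-thresholded at $\lambda\sqrt{n/M}$. With probability tending to one, its fitted value is $0$ for all $\lambda\ge\sqrt M$. For these $\lambda$, coordinate $2$ contributes exactly $a$ to the loss, and the rest of $h_\lambda$ lies in a fixed subspace of dimension $N+1$. By (\ref{lim}) and the Cauchy--Schwarz inequality, $x_\lambda\le\{\gamma(L_\lambda-a)\}^{1/2}+o_p(1)$ on bounded fits. This is the second alternative in (ii). It remains to choose the other columns so that (i) holds and the first alternative holds for $\lambda\le\sqrt M$.

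\emph{The case $x_0=\gamma$.} Take $N=\lfloor\gamma n\rfloor$, $\mu_1=0$, and a column $Mu_i$ for each noise coordinate $i$. Then $\xi$ is soft-thresholded at $\lambda/M$. For $\lambda\le\sqrt M$ this threshold tends to $0$, so $x_\lambda\to_p\gamma$ uniformly. Part (i) holds with $\lambda_A=n$ and $\lambda_B=0$.

\emph{The case $x_0<\gamma$.} Put $t_0=x_0/\gamma$. Let $b=b_n\ge2$ be integers tending to infinity, let $N$ be the largest multiple of $b$ not exceeding $\gamma n-2$, and set $\mu_1=t_0N$. Divide the noise coordinates into blocks of size $b$. In each block take a symmetric $(1/b)$-net of the unit sphere with at most $2(3b)^b$ points, and let $\mathcal Z$ be the union of these nets. The remaining columns are
\[
u_1/(1-1/M)\qquad\text{and}\qquad u_1+z/\sqrt b,\quad z\in\mathcal Z .
\]
The rank is $N+2$, and the bound on $d$ holds if $b$ grows slowly enough.

For $v\in\mathbb R^N$ let $\|v\|_*=\max_{z\in\mathcal Z}z^Tv/\sqrt b$. Let $g_\tau$ be $\xi$ minus its projection onto $\{v:\|v\|_*\le\tau\}$. We first show that
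\begin{equation}\label{shrink}
\sup_{\tau\ge0}\|g_\tau-(1-\tau)_+\xi\|^2=o_p(n).
\end{equation}
The projection acts separately on each block $\xi_j$. In a block, the constraint set contains the ball of radius $R=\tau\sqrt b$ and is contained in the ball of radius $R(1+2/b)$. Let $\pi$ and $\pi'$ be the projections of $\xi_j$ onto the smaller ball and onto the constraint set. Then
\[
\|\pi-\pi'\|^2\le\|\xi_j-\pi\|^2-\|\xi_j-\pi'\|^2\le\frac{4R(\|\xi_j\|-R)_+}{b}\le\frac{\|\xi_j\|^2}{b}.
\]
Also $\|\pi-\min(\tau,1)\xi_j\|\le\big|\|\xi_j\|-\sqrt b\big|$, and the square of the right side has expectation at most $2$. Neither bound involves $\tau$. Summing over the $N/b$ blocks gives (\ref{shrink}).

The Lasso residual is the projection of $y$ onto $\{r:\|X^Tr\|_\infty\le\lambda\}$. Write $v$ for the noise coordinates of $r$. The constraints on $(r_1,v)$ are $|r_1|\le\lambda(1-1/M)$ and $|r_1|+\|v\|_*\le\lambda$. They hold exactly when $|r_1|\le\lambda-\tau$ and $\|v\|_*\le\tau$ for some $\tau\in[\lambda/M,\lambda]$.

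With probability tending to one, $y_1>M$. Then for $\lambda\le M$ the fit on the noise coordinates is $g_{\tau_\lambda}$, where $\tau_\lambda$ minimizes
\[
J(\tau)=(y_1-\lambda+\tau)^2+\|g_\tau\|^2
\]
over $[\lambda/M,\lambda]$. By (\ref{shrink}), and since $y_1=t_0N+O_p(1)$ and $M^2=o(N)$,
\[
\{J(\tau)-(y_1-\lambda)^2\}/N=2t_0\tau+(1-\tau)_+^2+o_p(1)
\]
uniformly over $0\le\tau\le\lambda\le M$. The limit is strongly convex on $[0,1]$, has its minimum at $1-t_0$, and increases linearly beyond $1$. Hence $\tau_\lambda=\min(\lambda,1-t_0)+o_p(1)$ uniformly over $\lambda\le\sqrt M$.

On bounded fits, coordinates $1$ and $2$ contribute $o_p(1)$ to $\eps^Th_\lambda/n$. So (\ref{lim}) and (\ref{shrink}) give
\[
x_\lambda=\gamma(1-\tau_\lambda)_++o_p(1),\qquad\lambda\le M .
\]
For $\lambda\le\sqrt M$ this is at least $x_0-o_p(1)$, which proves (ii).

For (i) take $\lambda_A=M$ and $\lambda_B=1$. At both values $|r_1|\le M$, so coordinate $1$ contributes $o_p(1)$ to the loss. At $\lambda_A$ we have $\tau_\lambda\ge1$, so $(x_\lambda,L_\lambda)\to_p(0,a)$. At $\lambda_B$ we have $\tau_\lambda\to_p1-t_0$ and $|r_2|\le\sqrt{n/M}$, so $(x_\lambda,L_\lambda)\to_p(\gamma t_0,\gamma t_0^2)=(x_0,x_0^2/\gamma)$.
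\end{proof}

Below we let $a$ or $x_0$ approach a limit by a diagonal argument. That is, we take a sequence of fixed parameter values and use the $j_n$th one at sample size $n$, with $j_n\to\infty$ slowly enough. Since $\omega_n\le8(\log^3n)/n$ for all these designs, (A1) holds if the limiting values of $L^*$ tend to zero slowly enough.

For the next two proofs take $\gamma=1$ and $x_0<\rho$ in Lemma \ref{design}, and put $D(x)=(1-x)^2G(x)-1$. Condition (C1) says that $D(x)\ge x^2$, and (C2) says that $D(x)/x^2\to1$ as $x\to0$. By (\ref{lim}), for candidates on bounded fits,
\begin{equation}\label{D}
\Gamma_\lambda-1=D(x_\lambda)+G(x_\lambda)(L_\lambda-x_\lambda^2)+o_p(1),\qquad L_\lambda-x_\lambda^2\ge-o_p(1).
\end{equation}
In particular $\Gamma_{\lambda_A}-1\to_pa$ and $\Gamma_{\lambda_B}-1\to_pD(x_0)$.

\begin{proof}[Proof of Theorem \ref{class}]
Suppose that (C1) and (C2) hold, and consider any sequence satisfying (A1) and (A2). Theorem \ref{oracle}(a) applies. By (C2), $(1-2x)G(x)-1=o(x^2)$. By (\ref{P2}) and (A1), $\sigma^2x^{*2}=O_p(L^*)$. Hence $\Psi_G(x^*,L^*)=L^*\{1+o_p(1)\}$, and (\ref{O1}) gives efficiency.

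Suppose that (C1) fails. By continuity, $D(x_0)<x_0^2$ for some $x_0\in(0,\rho)$. Choose $a$ with $\max\{D(x_0),0\}<a<x_0^2$. By Lemma \ref{design}(iii), (A1) and (A2) hold, and efficiency would imply $(x_\hl,L_\hl)\to_p(0,a)$. Then $\Gamma_\hl-1\to_pa>D(x_0)$, which contradicts $\Gamma_\hl\le\Gamma_{\lambda_B}$.

Suppose that (C1) holds and (C2) fails. As $G$ is twice differentiable at $0$, the ratio $D(x)/x^2$ has a limit in $(1,\infty]$. So there are $c\in(1,2)$ and $x_1\in(0,\rho)$ such that $D(x)\ge c^3x^2$ on $[0,x_1]$. Take $x_0\le x_1/2$ and $a=c^2x_0^2$. Lemma \ref{design} and (\ref{lim}) give $L^*\to_px_0^2$ and $x^*\to_px_0$. They also show that every $\lambda$ with $L_\lambda\le cx_0^2$ satisfies
\[
x_0-o_p(1)\le x_\lambda\le\sqrt c\,x_0+o_p(1).
\]
By (\ref{D}), such a $\lambda$ has $\Gamma_\lambda-1\ge c^3x_0^2-o_p(1)$, whereas $\Gamma_{\lambda_A}-1\to_pc^2x_0^2$. So $L_\hl/L^*>\sqrt c$ with probability tending to one. Letting $x_0\to0$ by the diagonal argument gives a sequence that satisfies (A1) and (A2), along which the criterion is not efficient.
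\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
For the three criteria, $D(x)$ equals $(1-x)^2e^{2x}-1$, $-x^2$ and $0$ respectively. Each of these is non-increasing. Take $a<x_0^2$. The selected fit is bounded, since $\hat\sigma^2_\hl\le\Gamma_\hl\le\Gamma_{\lambda_B}$. Fix $\eta>0$. By Lemma \ref{design}(ii) and (\ref{D}), bounded fits with $x_\lambda\le x_0-\eta$ have $\Gamma_\lambda-1\ge D(x_0)+a-o_p(1)$. With probability tending to one, none of them is selected. Hence $x_\hl\ge x_0-o_p(1)$ and $L_\hl\ge x_0^2-o_p(1)$, while $L^*\to_pa$ and $x^*\to_p0$. Now let $a\to0$ and $x_0\to\rho$ by the diagonal argument.
\end{proof}

The last proof moves part of the noise into the mean, as is common in lower bounds with unknown variance (e.g., Verzelen, 2012).

\begin{proof}[Proof of Theorem \ref{lower}]
Put
\[
w=1-2x+\frac{x^2}{\gamma}>0,\qquad\sigma^2=\frac{w}{1-2x+\ell}\in(0,1),\qquad\Delta=1-\sigma^2 .
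\]
Apply Lemma \ref{design} with $x_0=x$ and $\max(0,x^2/\gamma-x\Delta)<a<x^2/\gamma$. Call the resulting model, $y\sim N(\mu,I)$, the first model. In this proof $L_\lambda$ always denotes $\|f_\lambda-\mu\|^2/n$ for this $\mu$. By Lemma \ref{design}, universal efficiency and (\ref{lim}),
\begin{equation}\label{obs}
(x_\hl,\hat\sigma^2_\hl)\to_p(0,1+a),\qquad(x_{\lambda_B},\hat\sigma^2_{\lambda_B})\to_p(x,w).
\end{equation}
The statements (\ref{obs}), Lemma \ref{design}(ii), $\|y-\mu\|\le3\sqrt n$, and (\ref{lim}) for the first model involve only $y$ and the randomization of the selector. Choose events $E_n$, with probability tending to one, on which they all hold with deterministic error bounds that tend to zero.

Let $\tilde\mu\sim N(\mu,\Delta I)$ and, given $\tilde\mu$, let $y\sim N(\tilde\mu,\sigma^2I)$. Marginally, $y$ follows the first model. So for each $n$ there is a fixed $\tilde\mu$ for which $E_n$ is at least as likely under $N(\tilde\mu,\sigma^2I)$ as under the first model. Call this the second model, and denote its loss by $\tilde L_\lambda$. All the statements above remain true in the second model. Lemma \ref{path} holds for every mean, so in the second model we also have, on bounded fits,
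\begin{equation}\label{two}
\tilde L_\lambda=\hat\sigma^2_\lambda-(1-2x_\lambda)\sigma^2+o_p(1)=L_\lambda+(1-2x_\lambda)\Delta+o_p(1).
\end{equation}
By (\ref{obs}) and (\ref{two}),
\[
\tilde L_{\lambda_B}\to_pw-(1-2x)\sigma^2=\sigma^2\ell,\qquad\tilde L_\hl\to_p1+a-\sigma^2 .
\]
As $a\uparrow x^2/\gamma$, the second limit tends to $G_\gamma(x)w-\sigma^2=\Psi_{G_\gamma}(x,\sigma^2\ell)$. The diagonal argument gives the main statement, with $\lambda_n=\lambda_B$.

Finally, suppose that $\ell\le x$ or $x=\gamma$. Then $\gamma\Delta\le x$. This is clear if $x=\gamma$. If $\ell\le x$, it follows from
\[
\Delta=\frac{\ell-x^2/\gamma}{1-2x+\ell}\le\frac{x(1-x/\gamma)}{1-x}\le x .
\]
Let $F(t)=t^2/\gamma-2t\Delta$. This function is strictly increasing for $t\ge x$, and $F\ge-\gamma\Delta^2\ge-x\Delta$ everywhere. By (\ref{two}), $\tilde L_{\lambda_B}-\Delta\to_pF(x)$. Under the first alternative of Lemma \ref{design}(ii), $\tilde L_\lambda-\Delta\ge F(x_\lambda)-o_p(1)$ with $x_\lambda\ge x-o_p(1)$. Under the second, $\tilde L_\lambda-\Delta\ge a-x\Delta-o_p(1)$, and $a-x\Delta>F(x)$ by the choice of $a$. So in the second model the best fit has loss tending to $\sigma^2\ell$ and relative size tending to $x$.
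\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akaike, H. (1970). Statistical predictor identification. \emph{Ann. Inst. Statist. Math.} 22.

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. \emph{Second International Symposium on Information Theory}.

Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. \emph{Ann. Statist.} 37.

Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50.

Bellec, P. C. and Zhang, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numer. Math.} 31.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. \emph{J. Amer. Statist. Assoc.} 90.

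Flynn, C. J., Hurvich, C. M. and Simonoff, J. S. (2013). Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. \emph{J. Amer. Statist. Assoc.} 108. arXiv:1302.2068.

Giraud, C., Huet, S. and Verzelen, N. (2012). High-dimensional regression with unknown variance. \emph{Statist. Sci.} 27.

H\"ardle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? \emph{J. Amer. Statist. Assoc.} 83.

Homrighausen, D. and McDonald, D. J. (2016). Risk estimation for high-dimensional lasso regression. arXiv:1602.01522.

Hurvich, C. M., Simonoff, J. S. and Tsai, C.-L. (1998). Smoothing parameter selection in nonparametric regression using an improved Akaike information criterion. \emph{J. Roy. Statist. Soc. B} 60.

Hurvich, C. M. and Tsai, C.-L. (1989). Regression and time series model selection in small samples. \emph{Biometrika} 76.

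Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Ann. Statist.} 14.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} 15.

Lukas, M. A. (2006). Robust generalized cross-validation for choosing the regularization parameter. \emph{Inverse Problems} 22.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. \emph{Proc. ICML}.

McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49.

Rice, J. (1984). Bandwidth choice for nonparametric regression. \emph{Ann. Statist.} 12.

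Shibata, R. (1981). An optimal selection of regression variables. \emph{Biometrika} 68.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Statist.} 6.

Zhang, Y., Li, R. and Tsai, C.-L. (2010). Regularization parameter selections via generalized information criterion. \emph{J. Amer. Statist. Assoc.} 105.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.} 35.
\endgroup

\end{document}
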